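# Short Proofs for the Complexity of Optimal K-Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyerson and Williams proved that optimal $k$-anonymization by suppression of entries is $NP$-hard for $k \ge 3$, and that it can be approximated within $O(k\log k)$ in time exponential in $k$, or within $O(k \log m)$ in polynomial time. We give short, self-contained proofs of these results. Both approximation theorems follow from a three-step algorithm that achieves ratio $4k-2$ in $O(mn^2)$ time on a relation with $n$ tuples and $m$ attributes. Its analysis needs neither set cover nor a decomposition of trees, and it uses the triangle inequality once. Hardness follows from a single counting identity, and holds even for Boolean attributes.

## 1. INTRODUCTION

Deleting the names from a table of personal records does not hide the people in it, because the remaining entries of a record may still single out its owner. The remedy proposed by Samarati and Sweeney [15] is *$k$-anonymization*: withhold enough information that each released record occurs at least $k$ times. For instance, the table on the left below becomes 2-anonymous when six entries are replaced by $*$.

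| ward | sex | zip | smoker | | ward | sex | zip | smoker |
|---|---|---|---|---|---|---|---|---|
| east | F | 10001 | no | | east | $*$ | 10001 | no |
| east | M | 10001 | no | | east | $*$ | 10001 | no |
| west | F | 10002 | yes | | west | F | $*$ | $*$ |
| west | F | 10003 | no | | west | F | $*$ | $*$ |

Meyerson and Williams [13] studied the problem of minimizing the number of $*$'s in a table with $n$ tuples and $m$ attributes. They proved it $NP$-hard for every $k\ge3$ over a large alphabet (their Theorem 3.1). They also gave a $3k(1+\ln 2k)$-approximation in $O(n^{2k})$ time and a $6k(1+\ln m)$-approximation in $O(mn^2+n^3)$ time (their Theorems 4.1 and 4.2). We will prove stronger forms of all three statements. We do not revisit their variant in which whole attributes are suppressed.

Our main simplification is in the approximation theorem. The proof in [13] passes to an auxiliary problem on sums of diameters, invokes the analysis of greedy set cover, and then repairs the cover into a partition. Park and Shim [14] and Gionis and Tassa [8] sharpen the set cover approach to a ratio of $O(\log k)$, in time that is polynomial for constant $k$. The simplest earlier proof we know is that of Aggarwal *et al.* [1], with ratio $\max\{2k-1,3k-5\}$.<sup>1</sup> It builds a forest of near-neighbor edges, and then uses a case analysis to break large trees into edge-disjoint pieces that are neither too large nor too small.

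In each of these proofs, the first structure built needs careful surgery before it yields the groups. We will see that no surgery is needed if one starts from a *density net*: send every tuple to its nearest net point, and cut the resulting cells into groups *arbitrarily*.

The ingredients are known. Density nets are due to Chan, Dinitz and Gupta [5] (see also Jung, Kannan and Lutz [9]), and the greedy rule that builds them appears in the facility location algorithm of Mettu and Plaxton [12]. Epasto *et al.* [6] obtain clusters much like those of our Lemma 4.2, using an algorithm that works through distance scales. The two inequalities of our Lemma 4.1 are in substance from [1]. Our contribution is the observation that these pieces alone give the theorem. All of them are proved below.

As for hardness, the reduction in [13] is already direct, but its alphabet grows with the table. For $k=3$, the alphabet was reduced to three symbols in [1], and to two by Bonizzoni, Della Vedova and Dondi [3] (who prove $APX$-hardness) and by Blocki and Williams [2]. Both binary proofs analyze gadgets over several pages. Ours covers every $k\ge 3$ over two symbols, and is shorter than the large-alphabet proof in [13]. It pads the incidence matrix of a graph so that all rows have equal weight. Liang and Yuan [11] earlier used vertices as tuples and edges as attributes, for $k=n/2$ over a large alphabet.

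<sup>1</sup> The title of Cerna's thesis [4] announces another $O(k)$-approximation. We have not examined its proof.

## 2. NOTATION

A database is a set $V\subseteq\Sigma^m$ of $n$ vectors, where $n\ge k\ge2$. A *suppressor* replaces some coordinates of some vectors by a symbol $*\notin\Sigma$. It is a *$k$-anonymizer* if every resulting vector occurs at least $k$ times. Let $OPT(V)$ be the least number of $*$'s used by a $k$-anonymizer.

**DEFINITION 2.1.** *The width $w(S)$ of a nonempty set $S\subseteq V$ is the number of coordinates on which the vectors of $S$ do not all agree. A $k$-partition is a partition $\Pi$ of $V$ into sets of cardinality at least $k$, called groups. Its cost is*
$$\mathrm{cost}(\Pi):=\sum_{S\in\Pi}|S|\,w(S).$$

In other words, each vector pays the width of its group.

Starring the coordinates on which each group disagrees gives a $k$-anonymizer with $\mathrm{cost}(\Pi)$ stars. Conversely, the classes of vectors made identical by a $k$-anonymizer form a $k$-partition, and a coordinate on which a class disagrees must be starred in all its members. Hence
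$$OPT(V)=\min_\Pi \mathrm{cost}(\Pi), \tag{1}$$
where $\Pi$ ranges over $k$-partitions.

## 3. HARDNESS OF K-ANONYMITY

We consider the following decision problem.

**$k$-ANONYMITY:** *Given $V\subseteq\Sigma^m$ and $l\in\mathbb N$, is $OPT(V)\le l$?*

**THEOREM 3.1.** *For every fixed $k\ge3$, $k$-ANONYMITY is $NP$-hard, even when $\Sigma=\{0,1\}$.*

**PROOF.** We reduce from PARTITION INTO $k$-CLIQUES, which is $NP$-complete for every fixed $k \ge 3$ [7, 10]: *can the vertices of a given simple graph $G$ be partitioned into cliques of exactly $k$ vertices?*

Let $G$ have $n\ge k$ vertices, and create one vector for each. For every edge, create an attribute that is 1 at its two endpoints and 0 elsewhere. For every vertex $v$, create $n-\deg(v)\ge1$ attributes that are 1 only at $v$. The vectors are distinct, each has exactly $n$ ones, and $m\le n^2$.

Let $|S|\ge k\ge 3$. No attribute has three ones, so $S$ disagrees on precisely those attributes where some member has a one. Therefore
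$$w(S)=n|S|-e(S),$$
where $e(S)$ is the number of edges inside $S$. Adding a vertex to $S$ strictly increases this quantity, since it adds fewer than $n$ edges. So $w(S)\ge b:=nk-\binom k2$, with equality if and only if $S$ is a $k$-clique. By (1), $OPT(V)\le nb$ if and only if $G$ can be partitioned into $k$-cliques. $\square$

**Remark.** The reduction in [13] starts from perfect matching in $k$-uniform hypergraphs. Our starting point conceals no difficulty, as the standard construction (given in [7] for $k=3$) leads from that problem to ours.

For each hyperedge $e$, add a $k$-clique $X_e=\{x_{e,u}:u\in e\}$. For each $u\in e$, add a $(k-1)$-clique $Q_{e,u}$, completely joined to $u$ and to $x_{e,u}$. The only $k$-cliques are the sets $X_e$, $Q_{e,u}\cup\{u\}$ and $Q_{e,u}\cup\{x_{e,u}\}$. If a partition uses $X_e$, then every $Q_{e,u}$ takes $u$; otherwise every $Q_{e,u}$ takes $x_{e,u}$. So the hyperedges $e$ with $X_e$ in use form a perfect matching, and the same rule turns any perfect matching into a partition.

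## 4. APPROXIMATING K-ANONYMITY

We now turn to the algorithm. In this section $\Sigma$ is arbitrary, and $k$ may be part of the input.

**DEFINITION 4.1.** *Let $d(u,v)$ be the number of coordinates in which $u$ and $v$ differ. The radius $r(v)$ of $v\in V$ is the least integer such that at least $k$ vectors of $V$, counting $v$ itself, lie within distance $r(v)$ of $v$.*

Note that $d$ is the Hamming metric.

### 4.1 Radii and $k$-anonymity

Distances bound the cost from both sides.

**LEMMA 4.1.**

*(a) $\sum_{v\in V}r(v)\le OPT(V)$.*

*(b) For every nonempty $S\subseteq V$ and every $c\in V$, we have $w(S)\le\sum_{v\in S}d(v,c)$.*

**PROOF.** (a) Let $S$ be the group of $v$ in an optimal $k$-partition. It has at least $k$ members, all within distance $w(S)$ of $v$, so $r(v)\le w(S)$. Now sum over $v$.

(b) On any coordinate where $S$ disagrees, some member of $S$ differs from $c$. $\square$

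Observe that $c$ need not belong to $S$. One vector $c$ can therefore serve any number of groups, provided that each member $v$ of those groups is within $O(r(v))$ of it.

### 4.2 Producing the partition

**Anonymize($V$):**

1. Scan $V$ in order of nondecreasing radius. Make $v$ a *center* unless some center already lies within distance $2r(v)$ of $v$.
2. Assign every vector to a nearest center, breaking ties arbitrarily. Call the set of vectors assigned to a center its *cell*.
3. Cut each cell arbitrarily into groups of cardinality between $k$ and $2k-1$. In each group, star the coordinates on which the group disagrees.

**Example.** Let $k=2$ and $V=\{0000,0001,0111,1111,1110\}$, so that every radius is 1. Scanning in this order gives the centers $0000$ and $0111$. Their cells are $\{0000,0001\}$ and $\{0111,1111,1110\}$, whose members are released as $000{*}$ and ${*}11{*}$ respectively.

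**LEMMA 4.2.** *Every $v\in V$ is within distance $2r(v)$ of its center, and every cell contains at least $k$ vectors.*

**PROOF.** Once $v$ has been scanned, some center (possibly $v$) lies within distance $2r(v)$ of it. This gives the first claim.

For the second, fix a center $c$, and let $c'$ be any other center. Whichever of the two was scanned later has radius at least $r(c)$ and was not rejected, so $d(c,c')>2r(c)$. Thus every $u$ with $d(u,c)\le r(c)$ satisfies
$$d(u,c')\ge d(c,c')-d(u,c)>r(c)\ge d(u,c).$$
All such $u$ are therefore assigned to $c$, and there are at least $k$ of them. $\square$

In particular, Step 3 can always be carried out: remove $k$ vectors at a time from a cell until fewer than $2k$ remain, and let the remainder be the last group.

### 4.3 Runtime analysis

All pairwise distances can be computed in $O(mn^2)$ time. Each radius is the $k$-th smallest of $n$ distances, so it can be found in $O(n)$ time by selection. Steps 1 and 2 then take $O(n^2)$ time, and Step 3 takes $O(mn)$.

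### 4.4 Summary

**THEOREM 4.1.** *Optimal $k$-anonymity can be approximated within a factor of $4k-2$ in $O(mn^2)$ time.*

**PROOF.** Let $\Pi$ be the $k$-partition produced by **Anonymize**. Each $S\in\Pi$ lies in the cell of a single center $c$, so Lemmas 4.1(b) and 4.2 give
$$w(S)\le\sum_{v\in S}d(v,c)\le 2\sum_{v\in S}r(v).$$
Since $|S|\le 2k-1$, Lemma 4.1(a) yields
$$\mathrm{cost}(\Pi)\le(2k-1)\sum_{S\in\Pi}w(S)\le(4k-2)\sum_{v\in V}r(v)\le(4k-2)\,OPT(V).\qquad\square$$

This contains both approximation theorems of [13].

- **Their Theorem 4.1.** We have $4k-2<3k(1+\ln 2k)$, since $\ln 2k>1/3$. Their time bound $O(n^{2k})$ omits the dependence on $m$. Under the same convention, ours is $O(n^2)$.
- **Their Theorem 4.2.** We have $4k-2<6k(1+\ln m)$, and our time is within their bound $O(mn^2+n^3)$.

## 5. CONCLUSIONS

We have shown that the hardness of optimal $k$-anonymity follows from counting the ones in a padded incidence matrix, and that an $O(k)$-approximation follows from one greedy scan and a nearest-center assignment. Our ratio improves on those of [13], but it is not the best known. The longer argument of [1] gives a smaller constant, and [8, 14] achieve $O(\log k)$ when $k$ is constant. Can an equally short argument match the constant of [1]?
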